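\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tl}{\underline{T}}
\newcommand{\Tu}{\overline{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\loss}{\mathsf{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
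\DeclareMathOperator{\Cov}{Cov}

\title{Diffusion Models are Minimax Optimal\\ in the Sup-Norm and in $W_\infty$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion models are known to estimate smooth densities at nearly minimax rates in total variation and in the Wasserstein distance $W_1$. Both losses are averages, and they leave open whether the generated distribution is accurate everywhere. We prove that it can be. Let the true density lie in a Besov space on the $d$-dimensional cube and be bounded above and below. We train one structured ReLU network by denoising score matching with a sparsity penalty, without knowledge of the smoothness. The generated distribution attains the minimax rate, up to a logarithmic factor, simultaneously in every $L^r$ norm and every Wasserstein distance $W_r$, $1\le r\le\infty$. In the sup-norm, and in $W_\infty$ for $d\ge3$, the rate is exactly minimax, logarithm included. For H\"older smoothness $s$ these two rates are $(\log n/n)^{s/(2s+d)}$ and $(\log n/n)^{(s+1)/(2s+d)}$. The proof combines a pointwise substitute for the Girsanov bound with a local analysis of the empirical risk minimizer.
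\end{abstract}

\section{Introduction}
Diffusion models \citep{ho,song} generate data by reversing a process that adds noise. The drift of the reversed process is the score of the noisy data distribution, and it is learned by denoising score matching \citep{vincent}.

\citet{oko} placed this procedure within nonparametric statistics. They considered a density on $[-1,1]^d$ that is bounded above and below, has Besov smoothness $s$, and is infinitely smooth near the boundary. From $n$ observations they obtained the rate $n^{-s/(2s+d)}\mathrm{polylog}(n)$ in total variation (TV). With a separate network on each of $O(\log n)$ time intervals, they obtained $n^{-(s+1-\delta)/(2s+d)}$ in $W_1$ for each fixed $\delta>0$.

A model can meet both bounds and still give almost no mass to a small region, or put a tall spike on a training point. Its likelihood at a given point may be wrong by any factor. This leads to the following question.

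\smallskip\noindent
\textit{Can score matching learn the distribution at the optimal rate everywhere, as measured by the sup-norm and by $W_\infty$? Can the same trained model be optimal for all the weaker losses too?}

\paragraph{Estimation rates of diffusion models}
Later work has sharpened the results in TV and $W_1$. For H\"older densities, \citet{dou} removed the logarithms with kernel score estimators, while \citet{fan} and \citet{gao} obtained the TV rate with networks and no extra smoothness at the boundary. \citet{zhang} dropped the lower bound on the density when $s\le2$. \citet{sal} replaced the factor $n^{\delta/(2s+d)}$ in $W_1$ by logarithms, under shape constraints. For higher orders, \citet{fukumizu} state nearly minimax rates for flow matching in $W_r$ with $r\le2$, and \citet{chakraborty} bound $W_r$ for finite $r$ at a rate that depends on an intrinsic dimension and does not improve with smoothness. We know of no earlier minimax guarantee for a trained diffusion model in the sup-norm or in $W_\infty$.

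\paragraph{From score error to estimation error}
Two obstacles stand in the way. First, Girsanov's theorem turns the score matching loss into a Kullback--Leibler (KL) divergence, which is again an average. Conditioning on the data point gives the variational bound on the likelihood \citep{songml,huang}, but that bound is one-sided. Second, the usual oracle inequalities control only the total score error. They allow all of it to sit in one small region of space and time.

\subsection{Our contributions}
We keep the Besov class of \citet{oko}, with its full range $s>d(1/p-1/2)_+$, and drop their condition at the boundary.
\begin{itemize}
\item[(i)] We bound the log-likelihood error at a point from both sides by the mean squared score errors near that point, and derive a similar bound for every $W_r$ (Theorem~\ref{thm:stab}). No derivative of the estimated score is involved.
\item[(ii)] We show that a minimizer of the penalized denoising loss is accurate at every location and noise level (Theorem~\ref{thm:gen}).
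\item[(iii)] We deduce that one model, which does not know $(s,p,q)$, attains the minimax exponent in all $L^r$ and $W_r$, $1\le r\le\infty$ (Theorem~\ref{thm:main} and Proposition~\ref{prop:lower}). The rate is exact in the sup-norm, in $W_\infty$ for $d\ge3$, and whenever $r$ lies beyond the elbow of the minimax rate. If $s$ is known, we also remove all logarithms for finite $r\le p$, apart from $W_r$ in dimension two (Theorem~\ref{thm:nolog}).
\end{itemize}
These results concern a structured subclass of sparse ReLU networks. We do not claim them for every minimizer over the unrestricted class used by \citet{oko}.

\subsection{Other related works}
The exponents come from classical density estimation. The elbow in $L^r$ appears in \citet{djkp}, and the zone of discontinuous densities in \citet{gl}. \citet{nwb} found the $W_r$ rates for finite $r\le p$ by comparing $W_r$ with norms of negative smoothness, and \citet{uppal} found the elbow for such norms. Our contribution is that a diffusion model trained by score matching attains these rates.

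Our diffused polynomials are a local version of the diffused B-splines of \citet{oko}; related constructions are used by \citet{fu} and \citet{gao}. Penalized selection of dyadic cells follows \citet{donoho} and \citet{willett}, and the comparison with a locally optimal scale follows \citet{lms}. The decoupling in Lemma~\ref{lem:exp} is a version of the checkerboard estimate of \citet{grs}. Convergence of the sampler in R\'enyi divergence is studied by \citet{liu}. \citet{yp} pointed out a gap in the generalization theorem of \citet{oko}. We do not use that theorem.

\section{Preliminaries}
Let $\Omega=[-1,1]^d$, and let $\Pi$ be the nearest-point map onto $\Omega$. We write $\|\cdot\|_r$ for the norm of $L^r(\Omega)$, $\|\cdot\|_Q$ for the supremum over $Q$, $\varphi_t$ for the density of $\mathcal N(0,tI_d)$, and
\[
\eps=\frac{\log n}{n},\qquad \sigma_t=\sqrt t\wedge1,\qquad w_t=\frac{\sigma_t}{t}.
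\]
The sample size $n$ is assumed large. We fix a degree $\ell\in\mathbb N$ and a constant $C_f\ge1$. The set of measurable $f\colon\Omega\to[C_f^{-1},C_f]$ is denoted by $\cD$.

\paragraph{Diffusion modeling}
The forward process is $X_t=X_0+B_t$ with $X_0\sim p_0$. We write $\E_y$ for expectation given $X_0=y$. This is the Ornstein--Uhlenbeck process of \citet{oko} in other coordinates: divide their process by $m_\tau=\exp(-\int_0^\tau\beta)$ and put $t=m_\tau^{-2}-1$. For a function $f$ on $\Omega$, let
\[
K_tf=(f\one_\Omega)*\varphi_t,\qquad v_f(\cdot,t)=\nabla\log K_tf,\qquad p_t=K_tp_0,\qquad u_t=K_t1 .
\]
The true score is $v^*=v_{p_0}$. The Gaussian truncated to $\Omega$ has density $\pi_t(y|x)=\varphi_t(x-y)/u_t(x)$, and we put $\pi_tf=K_tf/u_t$.

We parametrize scores through the denoiser. A field is \emph{admissible} if it has the form
\[
v^g(x,t)=\frac{\Pi x-x}{t}+w_t\,g(x,t)
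\]
with $g$ measurable and taking values in $[-K_0,K_0]^d$. Given such a field $v$, the backward process is
\[
\mathrm d\hat Y_\tau=v(\hat Y_\tau,\Tu-\tau)\dd\tau+\mathrm dB_\tau,\qquad \hat Y_0\sim\mathcal N(0,(1+\Tu)I_d).
\]
The initial law is the standard Gaussian in the original coordinates. Let $\hat p_t$ be the density of $\hat Y_{\Tu-t}$. We stop at $t=\Tl$ and output one draw from $\pi_{\Tl}(\cdot|\hat Y_{\Tu-\Tl})$. This last step uses no data and returns the sample to the cube. The generated density is
\[
\hat p(y)=\int\hat p_{\Tl}(x)\,\pi_{\Tl}(y|x)\dd x,\qquad y\in\Omega .
\]
For the analysis, every field used for sampling is set equal to $v_1$ for $t\le\Tl$. This defines $\hat p_t$ for all $t\in(0,\Tu]$.

\paragraph{Score matching}
Let $x_{0,1},\dots,x_{0,n}$ be independent with density $p_0$. For a set $U$ of pairs $(x,t)$, define
\[
\hat L_U(v)=\frac1n\sum_{i=1}^n\int_U\Big|v(x,t)-\frac{x_{0,i}-x}{t}\Big|^2\varphi_t(x-x_{0,i})\dd x\dd t,
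\qquad
R_U(v)=\int_U|v-v^*|^2p_t\dd x\dd t .
\]
The training loss $\hat L$ is $\hat L_U$ with $U=\R^d\times(\Tl,\Tu]$. In the original coordinates it is the denoising loss with weight $2\beta_\tau$. For a constant schedule it is a multiple of the unweighted loss.

\paragraph{Class of neural networks}
Let $\Phi(L,W,S,B)$ be the ReLU networks of depth $L$ and width $W$, with at most $S$ nonzero parameters, each bounded by $B$. An \emph{expert} is a network of this kind with $L,W,S,\log B\le\log^{C_0}n$ whose output is clipped to $[-K_0,K_0]^d$. The set of experts is $\cG$.

The dyadic cubes of level $j\ge0$ partition $\Omega$ and have side $h_j=2^{1-j}$. The one containing $y$ is $Q_j(y)$. If $F$ is a function of cubes, we write $F_j(y)=F(Q_j(y))$. Put
\[
\eta_j=(\eps/h_j^d)^{1/2},\qquad J=\max\{j:\eta_j\le1\},\qquad J'=J+\lceil\log_2n\rceil .
\]
For a small constant $\delta\le1/2$, let $t_j=(\delta h_j)^2$ for $j\ge0$, $\Tu=t_{-1}=n$ and $\Tl=t_{J'}$. A cube $Q$ of level $j$ has a cell $A(Q)$ at its own noise level, and a region $H(Q)$ below that cell:
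\[
A(Q)=\Pi^{-1}(Q)\times(t_j,t_{j-1}],\qquad H(Q)=\Pi^{-1}(Q)\times(\Tl,t_j],\qquad \bar H(Q)=A(Q)\cup H(Q).
\]
The cells partition $\R^d\times(0,\Tu]$. Let $\cP(Q)$ be the polynomials of degree at most $\ell$ that take values in $[(2C_f)^{-1},2C_f]$ on $Q$. Note that $\cP(Q)\subset\cP(Q')$ when $Q'\subset Q$. For $P\in\cP(Q)$, the \emph{diffused polynomial score} $v_P$ is well defined and admissible on $\Pi^{-1}(Q)\times(0,t_j]$; see Appendix~\ref{app:post}.

\begin{definition}
A \emph{configuration} $\theta$ consists of a set $\cM$ of \emph{marked} cubes of level at most $J$, with $\Omega\in\cM$, and a pair $(g,P)\in\cG\times\cP(Q)$ for each $Q\in\cM$. Its score $v_\theta$ is defined on each cell $A(Q)$ of level at most $J'$ as follows. If $Q$ is marked, then $v_\theta=v^g$, with the expert $g$ of $Q$. Otherwise $v_\theta=v_P$, with the polynomial $P$ of the smallest marked cube containing $Q$.
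\end{definition}
The marked cubes need not form a tree. Proposition~\ref{prop:relu} realizes each configuration by a single ReLU network.

\paragraph{Density estimation in the Besov space}
For $0<p,q\le\infty$, let $\omega_{k}(f,\tau)_p$ be the $k$-th modulus of smoothness of $f$ in $L^p(\Omega)$. The quasi-norm of $B^s_{p,q}(\Omega)$ is $\|f\|_p$ plus the $L^q(\mathrm d\tau/\tau)$ quasi-norm of $\tau^{-s}\omega_{\lfloor s\rfloor+1}(f,\tau)_p$. We treat two families of losses together:
\[
\loss_{0,r}(f,g)=\|f-g\|_r,\qquad \loss_{1,r}(f,g)=W_r(f,g),\qquad 1\le r\le\infty .
\]

\subsection{Assumptions}
\begin{assumption}\label{as:bdd}
The density $p_0$ is supported on $\Omega$ and belongs to $\cD$.
\end{assumption}
\begin{assumption}\label{as:besov}
$\|p_0\|_{B^s_{p,q}}\le C_B$, where $d(1/p-1/2)_+<s<\ell+1$.
\end{assumption}
Assumption~\ref{as:bdd} is in force throughout. Since $\ell$ is arbitrary, every smoothness is covered. All tuning constants depend only on $(d,\ell,C_f)$. The same holds for the constants in $\lesssim$, except that they may also depend on $(s,p,q,C_B,r)$ when these appear.

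\section{Approximation of the true score}
A guarantee at every point needs a local measure of approximation error. For a cube $Q$ of side $h$, define
\[
o(Q)^2=\min_{\deg P\le\ell}\frac1{|Q|}\int_\Omega|p_0-P|^2(y)\,e^{-\dist(y,Q)/h}\dd y,
\qquad
b(Q)^2=\frac1{|Q|}\sum_{Q'\subseteq Q}|Q'|\,o(Q')^2 .
\]
The sum runs over all dyadic subcubes. Let $P_Q$ attain the minimum. Then $o(Q)\lesssim1$ and $\|P_Q\|_Q\lesssim1$. A score does not change when its density is multiplied by a constant, so for $P\in\cP(Q)$ we set
\[
\Delta_Q(P)=\min\big\{\|\alpha P-P_Q\|_Q:\ (2C_f)^{-2}\le\alpha\le(2C_f)^2\big\}\lesssim1 .
\]

\begin{theorem}\label{thm:approx}
There is a constant $c_0\in(0,1]$ such that the following holds for every cube $Q$ of level $j\le J$ and every $P\in\cP(Q)$.
\begin{itemize}
\item[(i)] If $y\in Q$, $j'>j$ and $Q'=Q_{j'}(y)$, then
\[
\Big(\frac{R_{A(Q')}(v_P)}{|Q'|}\Big)^{1/2}\lesssim2^{j-j'}\Delta_Q(P)+\sum_{i=j}^{j'}2^{i-j'}o_i(y).
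\]
Consequently $R_{H(Q)}(v_P)\lesssim|Q|\,(\Delta_Q(P)^2+b(Q)^2)$.
\item[(ii)] If $b(Q)\le c_0$, then $P_Q\in\cP(Q)$, and for every child $Q''$ of $Q$,
\[
|Q|\,\Delta_Q(P)^2\lesssim R_{H(Q'')}(v_P)+|Q|\,b(Q)^2 .
\]
\end{itemize}
\end{theorem}

\begin{lemma}\label{lem:besov}
Under Assumption~\ref{as:besov}, $\|b_j\|_p\lesssim h_j^s$ for all $j\ge0$.
\end{lemma}

\begin{proposition}\label{prop:relu}
Let $C_0$ be large enough.
\begin{itemize}
\item[(i)] For every $Q$ of level at most $J$, some $g_Q^*\in\cG$ satisfies $R_{A(Q)}(v^{g_Q^*})\le1/n$.
\item[(ii)] From each configuration $\theta$ one can build, without knowing $p_0$, a network $\phi_\theta\in\Phi(L,W,S,B)$ with values in $[-K_0,K_0]^d$, where $L,\log B\le\log^Cn$ and $W,S\le|\cM|\log^Cn$, such that $\tilde v_\theta=v^{\phi_\theta}$ satisfies
\[
\sup_{y\in\Omega}\int_{\Tl}^{\Tu}\E_y|\tilde v_\theta-v_\theta|^2(X_t,t)\dd t\le n^{-3}.
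\]
\end{itemize}
\end{proposition}

\subsection{Proof overview}
The identity $v_f=v_1+\nabla\log\pi_tf$ puts the singular part of the score at the boundary into the known field $v_1$. What remains involves only $\pi_tf$, which is bounded above and below. For this reason no extra smoothness is needed near the boundary.

Theorem~\ref{thm:approx}(ii) is an inverse inequality. If a diffused polynomial score is accurate on average below one child of $Q$, then its polynomial is uniformly accurate on $Q$ after rescaling. By part (i), the score is then accurate on every smaller cell. This is what excludes spikes. Appendix~\ref{app:approx} contains the proofs.

\section{Generalization of the score network}
Let $\lambda=C_\lambda\eps$ for a large constant $C_\lambda$. Our estimator is a measurable choice of $\hat\theta$ that minimizes
\begin{equation}\label{eq:erm}
\hat L(\tilde v_\theta)+\lambda|\cM|
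\end{equation}
up to an additive error $1/n$. Samples are generated with the network score $\tilde v_{\hat\theta}$. We write $\hat v=v_{\hat\theta}$ and
\[
a(Q)=\big(R_{A(Q)}(\hat v)/|Q|\big)^{1/2},\qquad m_j=\min\{b_j,\eta_j,1\}.
\]
Here $b_j(y)$ measures the detail of $p_0$ near $y$ at scale $h_j$ and below, and $\eta_j$ is the noise level at that scale. Thus $m_j$ is the error of an oracle that estimates this detail only where it exceeds the noise.

\begin{theorem}\label{thm:gen}
With probability at least $1-n^{-2}$, we have $\|a_j\|_\infty\lesssim\eta_j$ for all $j\le J$, and
\begin{equation}\label{eq:oracle}
a_j(y)\lesssim\sum_{i=0}^j2^{i-j}m_i(y)+2^{-j}\sqrt\eps+\frac{2^{J'-j}}n\one[j>J']
\qquad\text{for all }j\ge0,\ y\in\Omega .
\end{equation}
On the same event, Assumption~\ref{as:besov} implies that $\hat\theta$ has $O(n^{d/(2s+d)})$ marked cubes.
\end{theorem}
The trained network therefore has the same number of parameters as that of \citet{oko}, up to logarithms.

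\paragraph{(i) Adding a mark}
The loss is a sum over cells. Marking $Q$, while keeping the polynomial that it inherits, changes the score on $A(Q)$ only and costs $\lambda$. Hence no cell of level at most $J$ can carry an error much larger than $\lambda$. In a tree one would also pay for the ancestors of $Q$; an effect of this kind costs a logarithm in \citet{castillo}.

\paragraph{(ii) Removing marks}
If $b(Q)$ is below the noise level, marks strictly inside $Q$ cannot recover their cost. Then $\hat v$ is a single diffused polynomial score on $H(Q)$, and Theorem~\ref{thm:approx} applies. Appendix~\ref{app:gen} gives the full argument.

\section{Estimation error analysis}
All proofs for this section are in Appendix~\ref{app:est}.

\subsection{A pointwise bound on the generated density}
For an admissible field $v$, $f\in\cD$, $y\in\Omega$ and $\gamma\in\{0,1\}$, define
\[
\err_f(y,t)^2=\E_{\xi\sim\mathcal N(0,I_d)}\big[|v-v_f|^2(y+\sqrt t\,\xi,t)\,e^{-|\xi|}\big],
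\qquad
\cE_\gamma(y)=\int_0^{\Tu}\sigma_t^\gamma w_t\err_{p_0}(y,t)\dd t .
\]

\begin{theorem}\label{thm:stab}
Let $\hat p$ be generated with any admissible field $v$.
\begin{itemize}
\item[(i)] For almost every $y\in\Omega$,
\[
\Big|\log\frac{\hat p(y)}{p_0(y)}\Big|\lesssim\cE_0(y)+\Tu^{-1/2}.
\]
\item[(ii)] Suppose that for some $t_*\in[\Tl,\Tu]$ and all $y\in\Omega$,
\begin{equation}\label{eq:apriori}
\int_0^{t_*}w_t\err_1(y,t)\dd t+\int_{t_*}^{\Tu}w_t\err_{p_0}(y,t)\dd t\le M .
\end{equation}
Then $C_M^{-1}\le\hat p\le C_M$ on $\Omega$, and for all $1\le r\le\infty$,
\[
W_r(\hat p,p_0)\le C_M\big(\|\cE_1\|_r+\Tu^{-1/2}\big),
\]
where $C_M$ depends only on $(M,d,\ell,C_f)$.
\end{itemize}
\end{theorem}
The ratio $\hat p(y)/p_0(y)$ is essentially the mean of the Girsanov density over the paths that end at $y$. Along those paths, $(X_t-y)/\sqrt t$ is a stationary Ornstein--Uhlenbeck process in $\log t$. Hypercontractivity decouples the noise levels, so each level contributes only its own error.

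\subsection{Estimation rates in $L^r$ and $W_r$}
For $\gamma\in\{0,1\}$ and $1\le r\le\infty$, let $\kappa=\min\{\kappa_1,\kappa_2,1/2\}$, where
\[
\kappa_1=\frac{s+\gamma}{2s+d},\qquad
\kappa_2=\begin{cases}\dfrac{s+\gamma-d/p+d/r}{2s-2d/p+d}&(sp>d),\\[3mm]\dfrac{\gamma+sp/r}{d}&(sp\le d).\end{cases}
\]
In both cases $\kappa_2-\kappa_1$ has the sign of
\[
\chi=\frac{2s+d}{r}-\frac{d-2\gamma}{p}.
\]
Let $\iota=1$ if $d=2\gamma$, or if $\chi=0$ and $r<\infty$. Otherwise let $\iota=0$. The following is our main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:bdd} and~\ref{as:besov} hold, and let $\hat p$ be generated by the minimizer of \eqref{eq:erm}. With probability at least $1-n^{-2}$, the density $\hat p$ is bounded above and below on $\Omega$ by positive constants, and simultaneously for all $\gamma\in\{0,1\}$ and $1\le r\le\infty$,
\[
\loss_{\gamma,r}(\hat p,p_0)\lesssim\Big(\frac{\log n}{n}\Big)^{\kappa}(\log n)^\iota .
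\]
In particular, for $p=\infty$,
\[
\Big\|\log\frac{\hat p}{p_0}\Big\|_\infty\lesssim\Big(\frac{\log n}n\Big)^{\frac s{2s+d}},
\qquad
W_\infty(\hat p,p_0)\lesssim\Big(\frac{\log n}n\Big)^{\frac{s+1}{2s+d}}\quad(d\ge3).
\]
\end{theorem}

\begin{proposition}\label{prop:lower}
Suppose $C_f>2^d$ and $C_B>\|2^{-d}\|_p$. There is $c>0$ such that, for every estimator $\hat\mu$, some $p_0$ satisfying Assumptions~\ref{as:bdd} and~\ref{as:besov} has
\[
\PP\Big[\loss_{\gamma,r}(\hat\mu,p_0)\ge c\max\big\{n^{-\kappa},(\log n/n)^{\kappa_2}\big\}\Big]\ge c .
\]
\end{proposition}
So the exponent $\kappa$ is always optimal. The two bounds match up to a constant when $\chi<0$, and also when $r=\infty$ and $d>2\gamma$. If $sp\le d$, no estimator is uniformly consistent in the sup-norm, and accordingly $\kappa=0$ for that loss.

Assumption~\ref{as:besov} gives $\chi>0$ for $r\le2$. Taking $r=1$, we obtain both rates of \citet{oko} from one network: $(\log n/n)^{s/(2s+d)}$ in TV and, for $d\ge3$, $(\log n/n)^{(s+1)/(2s+d)}$ in $W_1$. These losses are bounded, so the bounds also hold in expectation. Taking $r=2$, we find that the KL and chi-squared divergences, in either direction, are $O((\log n/n)^{2s/(2s+d)})$ on the event of the theorem.

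\subsection{Removing the logarithm when the smoothness is known}
Choose $j_*$ with $h_{j_*}\asymp n^{-1/(2s+d)}$. Mark all cubes of level at most $j_*$ and no others, and minimize $\hat L(\tilde v_\theta)$ up to $1/n$.

\begin{theorem}\label{thm:nolog}
Under Assumptions~\ref{as:bdd} and~\ref{as:besov}, for every finite $r$ with $1\le r\le p$ and $\gamma\in\{0,1\}$ with $d\ne2\gamma$, this model satisfies
\[
\E\big[\loss_{\gamma,r}(\hat p,p_0)\wedge1\big]\lesssim n^{-\kappa}.
\]
\end{theorem}
For H\"older densities and $d\ge3$, Theorems~\ref{thm:main} and~\ref{thm:nolog} together give the exact minimax rate in each $L^r$ and each $W_r$, $1\le r\le\infty$.

\section{Conclusion}
Penalized denoising score matching can learn a distribution at the optimal rate uniformly over its support, and one trained network serves all $L^r$ and $W_r$ losses. A logarithmic gap remains for the adaptive model when $\chi\ge0$ and $r<\infty$, and for $W_r$ when $d\le2$. Our analysis assumes that the loss is minimized globally and that the backward process runs in continuous time. Extending the uniform bounds to discretized samplers and to data on manifolds is left for future work.

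\appendix

\section{Bounds on the posterior distribution}\label{app:post}
Whenever $x$, $y$ and $t$ appear together, we write $\xi=(x-y)/\sqrt t$. For $y\in\Omega$ we have $|y-\Pi x|\le|y-x|\wedge2\sqrt d\lesssim\sigma_t(1+|\xi|)$.

\begin{lemma}\label{lem:post}
For all $x\in\R^d$, $t>0$, $y\in\Omega$ and $k\ge1$,
\[
\pi_t(y|x)\lesssim\sigma_t^{-d}(1+|\xi|)^de^{-|y-\Pi x|^2/(2t)},
\qquad
\int_\Omega|y'-\Pi x|^k\pi_t(y'|x)\dd y'\le C_k\sigma_t^k .
\]
\end{lemma}
\begin{proof}
The density is a product, so let $d=1$. Put $z=|y-\Pi x|/\sqrt t$ and $D=|x-\Pi x|/\sqrt t\le|\xi|$. Then $\pi_t(y|x)$ is proportional to $e^{-z^2/2-Dz}$ on $[-1,1]$. This function is at least $e^{-3/2}$ on an interval of length $l=\sigma_t/(1+D)$ next to $\Pi x$. Hence $\pi_t(y|x)\lesssim l^{-1}e^{-z^2/2-Dz}$, which gives the first bound. The second is trivial for $t\ge1$. For $t<1$, the inequality $z^2/2\ge z-1/2$ gives $\pi_t(y|x)\lesssim l^{-1}e^{-|y-\Pi x|/l}$, and $l\le\sigma_t$.
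\end{proof}

We record the consequences that will be used. Let $f\in\cD$. The posterior density proportional to $f\pi_t(\cdot|x)$ is within a constant factor of $\pi_t(\cdot|x)$. Its mean is $x+tv_f(x,t)$, and this lies within $O(\sigma_t)$ of $\Pi x$. So $v_f$ is admissible when $K_0$ is large. Any two admissible fields satisfy
\begin{equation}\label{eq:adm}
|v-v'|\lesssim w_t,\qquad \Big|v(x,t)-\frac{y-x}t\Big|\lesssim w_t(1+|\xi|)\qquad(y\in\Omega).
\end{equation}

Differentiation gives $\nabla\pi_tF(x)=\Cov(F(Y),Y)/t$ with $Y\sim\pi_t(\cdot|x)$. Let $F$ be a polynomial of degree at most $\ell$, let $Q$ have side $h$, and let $\Pi x\in Q$. With $z=|y-\Pi x|/h$ we have $|F(y)-F(\Pi x)|\lesssim\|F\|_Q\,z(1+z)^\ell$. For $t\le h^2$, Lemma~\ref{lem:post} therefore yields
\begin{equation}\label{eq:poly}
|\pi_tF(x)-F(\Pi x)|\lesssim\|F\|_Q\frac{\sqrt t}h,\qquad|\nabla\pi_tF(x)|\lesssim\frac{\|F\|_Q}h .
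\end{equation}
We fix $\delta$ so small that $\pi_tP(x)\in[(4C_f)^{-1},4C_f]$ whenever $P\in\cP(Q)$, $\Pi x\in Q$ and $t\le(\delta h)^2$. At such points $v_P=v_1+\nabla\pi_tP/\pi_tP$, and for $P,P'\in\cP(Q)$,
\begin{equation}\label{eq:head}
|v_P-v_1|\lesssim1/h\le w_t,\qquad|v_P-v_{P'}|\lesssim\|P-P'\|_Q/h .
\end{equation}
We fix $K_0$ so large that these fields are admissible as well.

Finally, let $Q$ have level $j\ge0$. On $A(Q)$ we have $\sigma_t\asymp h_j$, and Lemma~\ref{lem:post} gives
\begin{equation}\label{eq:cell}
\int_{t_j}^{t_{j-1}}w_t^2\dd t\lesssim1,
\qquad
\frac{\varphi_t(x-y)}{p_t(x)}\lesssim h_j^{-d}(1+|\xi|)^de^{-2\dist(y,Q)/h_j}\quad\big((x,t)\in A(Q),\ y\in\Omega\big).
\end{equation}
For $j\ge1$ this uses $t\le h_j^2$. For $j=0$ the distance is zero.

\section{Approximation of the score function}\label{app:approx}

\subsection{Proof of Theorem~\ref{thm:approx}}
(i) Let $\alpha$ attain $\Delta_Q(P)$, and put $G=\alpha P-p_0$. Then
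\[
v_P-v^*=\frac{\nabla\pi_tG}{\pi_tp_0}-\frac{\nabla\pi_tP}{\pi_tP}\cdot\frac{\pi_tG}{\pi_tp_0},
\qquad\text{so}\qquad
|v_P-v^*|\lesssim|\nabla\pi_tG|+\frac{|\pi_tG|}{h_j}\quad\text{on }A(Q').
\]
Write $P^{(i)}=P_{Q_i(y)}$ and decompose
\[
G=(\alpha P-P^{(j)})+\sum_{i=j}^{j'-1}(P^{(i)}-P^{(i+1)})+G',\qquad G'=P^{(j')}-p_0 .
\]
By equivalence of norms on polynomials, applied on $Q_{i+1}(y)$, we have $\|P^{(i)}-P^{(i+1)}\|_{Q_i(y)}\lesssim o_i(y)+o_{i+1}(y)$. By \eqref{eq:poly}, the polynomial terms contribute at most a constant times $\Delta_Q(P)/h_j+\sum_{i=j}^{j'}o_i(y)/h_i$ to $|v_P-v^*|$.

For $F\ge0$ and $t\le h_{j'}^2$,
\[
\int_{\Pi^{-1}(Q')}u_t\,\pi_tF\dd x=\int_\Omega F(z)\,\PP[\Pi(z+B_t)\in Q']\dd z\lesssim\int_\Omega F(z)e^{-\dist(z,Q')/h_{j'}}\dd z .
\]
With $F=1$ this gives $\int_{A(Q')}p_t\lesssim h_{j'}^2|Q'|$, so the polynomial terms obey the stated bound. By Cauchy--Schwarz and Lemma~\ref{lem:post}, $|\pi_tG'|+\sqrt t|\nabla\pi_tG'|\lesssim(\pi_tG'^2)^{1/2}$. With $F=G'^2$ we see that $G'$ contributes $O(|Q'|o(Q')^2)$ to $R_{A(Q')}(v_P)$. This proves the first claim. For the second, square the first, use Cauchy--Schwarz with the weights $2^{i-j'}$, integrate over $y\in Q$, and sum over $j'$.

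(ii) Let $h=h_j$. The polynomial $P_Q$ is $O(1/h)$-Lipschitz on $Q$. If it left $[(2C_f)^{-1},2C_f]$ somewhere on $Q$, it would differ from $p_0$ by at least $(4C_f)^{-1}$ on a fixed fraction of $Q$. That is impossible when $o(Q)\le b(Q)\le c_0$ and $c_0$ is small. So $P_Q\in\cP(Q)$.

Choose $\alpha$ so that $G=\alpha P-P_Q$ vanishes at the center of $Q$. This $\alpha$ is in the permitted range, so $\Delta_Q(P)\le\|G\|_Q$. On $H(Q)$,
\[
|v_P-v_{P_Q}|\asymp|N_t|,\qquad N_t=\pi_tP_Q\,\nabla\pi_tG-\pi_tG\,\nabla\pi_tP_Q .
\]
Let $N_0=P_Q\nabla G-G\nabla P_Q=P_Q^2\nabla(G/P_Q)$, a polynomial field of bounded degree. Let $V$ be the cube concentric with $Q''$ with half its side. Since $G/P_Q$ has a zero in $Q$,
\[
\|G\|_Q\lesssim h\|N_0\|_Q\lesssim h\Big(\frac1{|V|}\int_V|N_0|^2\Big)^{1/2}.
\]
Every $x\in V$ is at distance at least $h/8$ from $\partial\Omega$. So for $t\le h^2$ the covariance of $\pi_t(\cdot|x)$ is $t(I_d+O(\sqrt t/h))$. A first-order Taylor expansion at $x$ and Lemma~\ref{lem:post} give $|\nabla\pi_tF(x)-\nabla F(x)|\lesssim\|F\|_Q\sqrt t/h^2$ for polynomials $F$ of degree at most $\ell$. Together with \eqref{eq:poly}, this shows that $|N_t-N_0|\lesssim\|G\|_Q\sqrt t/h^2$ on $V$.

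Hence there is a constant $\delta'\le\delta/2$ such that $\int_V|N_t|^2\gtrsim|Q|\,\|G\|_Q^2/h^2$ for $t\le(\delta'h)^2$. For these $t$ we have $p_t\gtrsim1$ on $V$. Integrate over $t\in((\delta'h)^2/2,(\delta'h)^2]$, an interval that lies above $\Tl$ for large $n$. We obtain
\[
|Q|\,\|G\|_Q^2\lesssim\int_{H(Q'')}|v_P-v_{P_Q}|^2p_t\le2R_{H(Q'')}(v_P)+2R_{H(Q)}(v_{P_Q}).
\]
By (i), the last term is $O(|Q|b(Q)^2)$. \qed

\subsection{Proof of Lemma~\ref{lem:besov}}
We use the B-spline decomposition of \citet{dp}, which holds for $0<p,q\le\infty$ and splines of any sufficiently high order. It states that $p_0=\sum_{k\ge0}f_k$ in $L^p$, where $f_k=\sum_\nu\alpha_{k,\nu}M_{k,\nu}$ is a combination of tensor-product B-splines of mesh $h_k$ and $h_k^{d/p}\|(\alpha_{k,\nu})_\nu\|_{\ell^p}\lesssim h_k^s$. We take the splines to be of class $C^{\ell+1}$.

Let $\alpha_k(y)$ be the largest $|\alpha_{k,\nu}|$ among the splines that do not vanish on $Q_k(y)$. Then $\|\alpha_k\|_p\lesssim h_k^s$ and $|\nabla^if_k|\lesssim h_k^{-i}\alpha_k$ for $i\le\ell+1$. Put $s_0=d(1/p-1/2)_+<s$. The series converges in $L^2$, because $\|\alpha_k\|_2\lesssim h_k^{s-s_0}$. Since $o(Q)$ is a seminorm of the underlying function, $o(Q)\le\sum_ko(f_k;Q)$.

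Let $Q$ have level $j$ and center $c$. For $k\le j$, put $\alpha_k^*(y)=\sup_{z\in\Omega}e^{-|z-y|/(4h_k)}\alpha_k(z)$. Then $\|\alpha_k^*\|_p\lesssim h_k^s$, and $\alpha_k^*\asymp\alpha_k^*(c)$ on $Q$. The Taylor polynomial of $f_k$ at $c$ has error at most a constant times $(|y-c|/h_k)^{\ell+1}e^{|y-c|/(4h_j)}\alpha_k^*(c)$ at $y$. Hence
\[
o(f_k;Q)\lesssim2^{-(j-k)(\ell+1)}\alpha_k^*(c).
\]

For $k\ge j$ and $F$ constant on the cubes of level $k$, let $\langle F\rangle(Q)$ be its root mean square over $Q$. Jensen's inequality for $p\ge2$, and $\ell^p\subset\ell^2$ for $p<2$, give
\begin{equation}\label{eq:rms}
\|\langle F\rangle_j\|_p\le2^{(k-j)s_0}\|F\|_p .
\end{equation}
Using the zero polynomial, $o(f_k;Q)\lesssim\sum_{Q'}e^{-\dist(Q,Q')/(2h_j)}\langle\alpha_k\rangle(Q')$, where $Q'$ runs over level $j$.

Thus the $k$-th term of $o_j$ has $L^p$ quasi-norm $O(h_j^s2^{-(j-k)(\ell+1-s)})$ for $k\le j$, and $O(h_j^s2^{-(k-j)(s-s_0)})$ for $k>j$. Since $\|\cdot\|_p^{p\wedge1}$ is subadditive, $\|o_j\|_p\lesssim h_j^s$. Finally $b_j\le\sum_{k\ge j}\langle o_k\rangle_j$, and \eqref{eq:rms} completes the proof. \qed

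\subsection{Proof of Proposition~\ref{prop:relu}}
Let $\Gamma=\{(x,t):\Tl\le t\le\Tu,\ \dist(x,\Omega)\le C\sqrt{t\log n}\}$, with $C$ so large that $(X_t,t)\notin\Gamma$ has probability at most $n^{-5}$ given $X_0=y$, for all $y$ and $t\in[\Tl,\Tu]$. Since $\int_{\Tl}^{\Tu}w_t^2\dd t\lesssim\log n$, the complement of $\Gamma$ is negligible by \eqref{eq:adm}. On $\Gamma$ we have $u_t(x)\ge n^{-O(1)}$, as one sees by integrating over the points of $\Omega$ within $\sigma_t$ of $\Pi x$.

We have $v_f=v^{g_f}$ with $g_f=\sigma_t^{-1}\big(K_t(yf)/K_tf-\Pi x\big)$. We claim that, for any fixed $A$, a network of polylogarithmic size approximates $g_f$ within $n^{-A}$ in two cases: on $A(Q)\cap\Gamma$ when $f=p_0$, and on $H(Q)\cap\Gamma$ when $f\in\cP(Q)$. In both cases $K_tf\gtrsim u_t$. So it suffices to approximate $K_tF$ for $F=f$ and $F=y_if$ within $n^{-A'}$, for a larger constant $A'$.

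Let $f=p_0$, and let $h$ be the side of $Q$. In the integral $K_tF$, discard the $y$ with $\dist(y,Q)>C'h\sqrt{\log n}$. The error is negligible for large $C'$, and nothing is discarded if $Q=\Omega$. For the remaining $y$ we have $|x-y|^2/t\lesssim\log n$. We may thus replace the exponential by its Taylor polynomial of degree $O(\log n)$. Integrating in $y$ leaves $t^{-d/2}$ times a polynomial of degree $O(\log n)$ in $(x,1/t)$.

Let $f\in\cP(Q)$. Its coefficients are at most $n^{O(1)}$. Then $K_tF$ is a linear combination of products of the integrals
\[
\int_{(-1-x_i)/\sqrt t}^{(1-x_i)/\sqrt t}(x_i+\sqrt tz)^ke^{-z^2/2}\dd z,\qquad k\le\ell+1 .
\]
Clip the endpoints to $[-C'\sqrt{\log n},C'\sqrt{\log n}]$, and again replace the exponential by a Taylor polynomial. The result is a polynomial of degree $O(\log n)$ in $x_i$, $\sqrt t$ and the clipped endpoints.

In both cases $g_f$ is approximated by a circuit with $\log^{O(1)}n$ gates, each a sum, product, reciprocal, square root, maximum or minimum. All constants and intermediate values are at most $\exp(\log^{O(1)}n)$. The arguments of reciprocals and square roots are at least $n^{-O(1)}$. Sums, maxima and minima are computed exactly by ReLU networks. Products on $[-\epsilon^{-1},\epsilon^{-1}]^2$, and reciprocals and square roots on $[\epsilon,\epsilon^{-1}]$, are approximated within $\epsilon$ by networks with $L,W,S,\log B\le\log^{O(1)}(1/\epsilon)$ \citep[Appendix~F]{oko}. The whole circuit amplifies errors by at most $\exp(\log^{O(1)}n)$. Taking $\epsilon=\exp(-\log^{C''}n)$ with $C''$ large proves the claim. Clipping the output does not increase the error, so (i) follows.

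For (ii), let $(g^Q,P^Q)$ be the pair attached to $Q\in\cM$, and let $Q^+$ be the smallest marked cube strictly containing $Q$. By telescoping, $v_\theta=v^g$ for $t>\Tl$, where
\[
g=\sum_{Q\in\cM}\Big(\one_{A(Q)}\,g^Q+\one_{H(Q)}\,g_{P^Q}-\one_{\bar H(Q)}\,g_{P^{Q^+}}\Big)
\]
and the last term is omitted for $Q=\Omega$. Replace each $g_P$ by its network. Each of the sets is a product of intervals, so its indicator agrees with a ReLU network $\varrho\in[0,1]$ of constant size outside strips of width $n^{-A}$. In place of multiplying by the indicator, clip each coordinate to $[-K_0\varrho,K_0\varrho]$. Add the terms and clip the sum. There are $O(n)$ terms, and $w_t^2$, $\varphi_t$ and $\Tu$ are at most $n^{O(1)}$. So the total error, including that from the strips, is at most $n^{O(1)-A}$. Take $A$ large. \qed

\section{Generalization of the score network}\label{app:gen}

\subsection{Local deviation inequalities}
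We first recall two descriptions of the reversed path \citep{hp}. Let $X_0$ have density proportional to $f\in\cD$. Then $X$ run backwards has drift $v_f$ and is driven by a Brownian motion $\bar B$. Given $X_0=y$, it has drift $(y-X_t)/t$ and is driven by a Brownian motion $B^y$. With all differentials taken in the reversed direction,
\begin{equation}\label{eq:bridge}
\mathrm d\bar B=\mathrm dB^y+\Big(\frac{y-X_t}t-v_f(X_t,t)\Big)|\mathrm dt| .
\end{equation}

\begin{lemma}\label{lem:dev}
With probability at least $1-n^{-2}$, the inequality
\begin{equation}\label{eq:dev}
\hat L_U(v)-\hat L_U(v')\ge\tfrac12R_U(v)-\tfrac32R_U(v')-C(k+1)\eps
\end{equation}
holds for all cubes $Q$ of level at most $J$ in both of the following cases.
\begin{itemize}
\item[(a)] $U=A(Q)$, $k=0$, and $v,v'$ are any fields admissible on $U$.
\item[(b)] $U=H(Q)\setminus\bigcup_{i=1}^k\bar H(Q^i)$ for some $k\ge0$ and strict subcubes $Q^i$ of level at most $J$, and $v=v_P$, $v'=v_{P'}$ with $P,P'\in\cP(Q)$.
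\end{itemize}
\end{lemma}
\begin{proof}
Let $h$ be the side of $Q$. Put $e=v-v^*$, $e'=v'-v^*$ and $\zeta=v^*(x,t)-(y-x)/t$. Then $\int\zeta\,\varphi_t(x-y)p_0(y)\dd y=0$. There are $O(n)$ cubes of level at most $J$.

(a) An observation $y$ contributes $\int_U(|e|^2+2e\cdot\zeta)\varphi_t(x-y)$ to the average $\hat L_U(v)-\hat L_U(v^*)$. This contribution has mean $R_U(v)$. It is the inner product in $L^2(U;\R^{1+d})$ of
\[
\sqrt{p_t}\,\big(|e|^2/w_t,\ 2e\big)\qquad\text{and}\qquad\Xi(y)=\frac{\varphi_t(x-y)}{\sqrt{p_t(x)}}\,(w_t,\ \zeta).
\]
By \eqref{eq:adm}, the first vector has norm $O(R_U(v)^{1/2})$. The second does not depend on $v$. Let $\Xi_Q$ be the norm of $\frac1n\sum_i\Xi(x_{0,i})-\E\Xi$. For all admissible $v$ we get
\begin{equation}\label{eq:devA}
|\hat L_U(v)-\hat L_U(v^*)-R_U(v)|\le\tfrac12R_U(v)+C\,\Xi_Q^2 .
\end{equation}
By \eqref{eq:adm} and \eqref{eq:cell}, $\|\Xi(y)\|^2\lesssim h^{-d}e^{-2\dist(y,Q)/h}$. So $\|\Xi\|\lesssim h^{-d/2}$ and $\E\|\Xi\|^2\lesssim1$. Bernstein's inequality in Hilbert space \citep{pinelis} gives, for all $z>0$,
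\begin{equation}\label{eq:pinelis}
\PP\Big[\Xi_Q>C\big(\sqrt{z/n}+h^{-d/2}z/n\big)\Big]\le2e^{-z}.
\end{equation}
Take $z=4\log n$ and use $h^d\ge\eps$. Outside an event of probability $O(n^{-3})$, we have $\Xi_Q^2\lesssim\eps$ for all $Q$. Now apply \eqref{eq:devA} to $v$ and to $v'$.

(b) Fix $U$, $P$ and $P'$. An observation $y$ contributes
\[
D(y)=\int_U(v-v')\cdot(e+e')\,\varphi_t(x-y)+2\int_U(v-v')\cdot\zeta\,\varphi_t(x-y)=:D_1(y)+D_2(y),
\]
whose mean is $R_U(v)-R_U(v')$. By \eqref{eq:adm} and \eqref{eq:head},
\begin{equation}\label{eq:lip}
|D(y)|\lesssim\frac{\|P-P'\|_Q}{h}\int_0^{h^2}w_t\dd t\lesssim\|P-P'\|_Q\lesssim1 .
\end{equation}
We also have $\int_U|v-v'|^2\varphi_t(x-y)\lesssim1$. So Cauchy--Schwarz gives $\E D_1^2\lesssim R_U(v)+R_U(v')$. By \eqref{eq:bridge} with $f=p_0$, $D_2(y)=-2\,\E_y\int\one_U(v-v')\cdot\mathrm d\bar B$. Jensen's inequality and the It\^o isometry give $\E D_2^2\le4\int_U|v-v'|^2p_t\lesssim R_U(v)+R_U(v')$.

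By Bernstein's inequality, the sample mean of $D$ is within $\frac12(R_U(v)+R_U(v'))+Cz/n$ of its expectation with probability at least $1-2e^{-z}$. For each $k$ there are at most $(Cn)^{k+1}$ sets $U$, and $\cP(Q)$ has a $1/n$-net with $n^{O(1)}$ points. Take $z=C'(k+1)\log n$ with $C'$ large, and a union bound over $k$, $U$ and pairs in the net. Finally, \eqref{eq:lip} shows that $\hat L_U(v_P)$ and $R_U(v_P)$ are $O(1)$-Lipschitz in $P$. This extends the bound to all of $\cP(Q)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gen}}
By Proposition~\ref{prop:relu}(ii), \eqref{eq:adm} and Cauchy--Schwarz, $|\hat L(\tilde v_\theta)-\hat L(v_\theta)|\lesssim n^{-3/2}\sqrt{\log n}$ for all $\theta$. So $\hat\theta$ minimizes $\hat L(v_\theta)+\lambda|\cM|$ up to $3/n\le\eps$. We work on the event of Lemma~\ref{lem:dev}. Call a cube $Q$ of level $j\le J$ \emph{good} if $b(Q)\le c_0\eta_j$, that is, if $|Q|b(Q)^2\le c_0^2\eps$.

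\paragraph{Step 1: every cell is accurate}
Let $Q$ have level $j\le J$. Mark $Q$ if it is not marked, give it the expert $g_Q^*$, and keep its current or inherited polynomial. The score changes only on $A(Q)$, and the penalty grows by at most $\lambda$. By \eqref{eq:dev} and near-optimality, $\frac12R_{A(Q)}(\hat v)\le\lambda+C\eps$. Thus $a(Q)\lesssim\eta_j$.

\paragraph{Step 2: no mark lies strictly inside a good cube}
In this step the constants do not depend on $C_\lambda$. Let $Q$ be good, and let $k$ be the number of marked cubes contained in $Q$, counting $Q$ itself if it is marked. Form a competitor $v'$ by removing these marks and then marking $Q$ with $(g_Q^*,P_Q)$. It differs from $\hat v$ only on $\bar H(Q)$. By Theorem~\ref{thm:approx}, $R_{\bar H(Q)}(v')\lesssim\eps$.

Let $Q'$ run over $Q$ and its marked strict subcubes. Let $U(Q')$ be $H(Q')$ with $\bar H(Q'')$ removed for every maximal marked strict subcube $Q''$ of $Q'$. The sets $A(Q')$ and $U(Q')$ partition $\bar H(Q)$. There are at most $2(k+1)$ of them, and at most $k$ regions are removed in total. On $U(Q')$, each of $\hat v$ and $v'$ is given by one polynomial in $\cP(Q')$. Summing \eqref{eq:dev} over the partition and using near-optimality, we get
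\begin{equation}\label{eq:prune}
\tfrac12R_{\bar H(Q)}(\hat v)\le C_1(k+1)\eps-(k-1)\lambda .
\end{equation}
If $C_\lambda>3C_1$, the right side is negative for $k\ge2$. So $k\le1$.

Suppose that $k=1$ and that the marked cube $Q'$ is a strict subcube. Then $R_{\bar H(Q)}(\hat v)\le4C_1\eps$. Let $P$ be the polynomial inherited by $Q$, and let $Q''$ be a child of $Q$ that does not contain $Q'$. We have $\hat v=v_P$ on $H(Q'')$. Theorem~\ref{thm:approx}(ii) gives $|Q|\Delta_Q(P)^2\lesssim\eps$, and then part (i) gives $R_{H(Q)}(v_P)\lesssim\eps$. Removing the mark of $Q'$ replaces $\hat v$ by $v_P$ on $\bar H(Q')$. By \eqref{eq:dev} on $A(Q')$ and on $H(Q')$, this raises the loss by at most $C_2\eps$. It lowers the penalty by $\lambda$. If $C_\lambda>C_2+1$, this contradicts near-optimality. We now fix such a $C_\lambda$.

\paragraph{Step 3: the pointwise bound}
Fix $y$. Let $j_0$ be the first level at which $Q_{j_0}(y)$ is good, or $j_0=J$ if there is none. Put $Q=Q_{j_0}(y)$. For $1\le j\le j_0$, the cube $Q_{j-1}(y)$ is not good and $\eta_{j-1}\le1$. Hence $\eta_j\lesssim m_{j-1}(y)$. Also $\eta_0\le\sqrt\eps$. So Step~1 gives \eqref{eq:oracle} for $j\le j_0$.

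On $H(Q)$ we have $\hat v=v_P$ for a single $P\in\cP(Q)$, and $\Delta_Q(P)\lesssim\eta_{j_0}$. For good $Q$ this follows from Step~2, \eqref{eq:prune} and Theorem~\ref{thm:approx}(ii). For $j_0=J$ it holds because $\eta_J\asymp1$.

Next, $o_i(y)\lesssim m_i(y)$ for all $i\ge j_0$. Indeed, $o_i\le b_i$ and $o_i\lesssim1$. If $Q$ is good, then $h_i^do_i(y)^2\le|Q|b(Q)^2\le\eps$, so $o_i(y)\le\eta_i$. Otherwise $i\ge J$ and $\eta_i\gtrsim1$.

Theorem~\ref{thm:approx}(i) now gives \eqref{eq:oracle} for $j_0<j\le J'$. For $j>J'$ the score is $v_1$. In that case apply Theorem~\ref{thm:approx}(i) to the cube $Q_J(y)$ and the polynomial $1$, and use $2^{J-j}\le2^{J'-j}/n$.

\paragraph{Step 4: the number of marks}
By Step~2, the parent of a marked cube is not good. Let $h_*=\eps^{1/(2s+d)}$, so that $h_j^s/\eta_j=(h_j/h_*)^{s+d/2}$. By Lemma~\ref{lem:besov} and Markov's inequality, the number of cubes of level $j$ that are not good is at most a constant times $h_j^{-d}\min\{1,(h_j/h_*)^{p(s+d/2)}\}$. For $p=\infty$ there are none once $h_j\le ch_*$. Since $p(s+d/2)>d$, the total is $O(h_*^{-d})$. \qed

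\section{Estimation error analysis}\label{app:est}

\subsection{Moments of the density ratio}
\begin{lemma}\label{lem:exp}
Let $\xi_t=B_t/\sqrt t$. Let $V(\xi,t)$ be measurable, vanish for $t$ outside a compact subset of $(0,\infty)$, and satisfy $0\le V\le c(1+|\xi|)$. Then
\[
\log\E\exp\Big(\int_0^\infty V(\xi_t,t)\frac{\mathrm dt}t\Big)\le C(c,d)\int_0^\infty\Big(\E\big[V(\xi_t,t)^2e^{-2|\xi_t|}\big]\Big)^{1/2}\frac{\mathrm dt}t .
\]
\end{lemma}
\begin{proof}
For fixed $t$, the sequence $(\xi_{4^kt})_{k\in\mathbb Z}$ is a stationary Gaussian Markov chain with correlation $1/2$. Let $\mathsf T$ be its transition operator. In this proof, norms refer to the standard Gaussian measure. Nelson's theorem \citep{nelson} gives $\|\mathsf TF\|_4\le\|F\|_2$, because $(1/2)^2\le(2-1)/(4-1)$. Therefore $\|F\,\mathsf TG\|_2\le\|F\|_4\|G\|_2$. By induction from the last factor,
\[
\E\prod_kF_k(\xi_{4^kt})\le\prod_k\|F_k\|_4
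\]
for any finite family of nonnegative functions.

Put $\Lambda=\log4$ and $S_t=\Lambda\sum_kV(\xi_{4^kt},4^kt)$. The integral on the left of the lemma is the average of $S_t$ under the probability measure $\mathrm dt/(\Lambda t)$ on $[1,4]$. The map $S\mapsto\log\E e^S$ is convex, so the left side is at most the average of $\log\E e^{S_t}$. With $V_k=V(\xi,4^kt)$ and $\xi$ standard Gaussian,
\[
\log\E e^{S_t}\le\frac14\sum_k\log\E e^{4\Lambda V_k}\le\Lambda\sum_k\E\big[V_ke^{4\Lambda c(1+|\xi|)}\big]\le C\sum_k\big(\E[V_k^2e^{-2|\xi|}]\big)^{1/2}.
\]
We used $\log z\le z-1$, $e^z-1\le ze^z$ and Cauchy--Schwarz. Averaging over $t$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:mom}
Let $f\in\cD$, $\rho^f_t=(\hat p_t/K_tf)(X_t)$ and $0<t\le t'\le\Tu$. For all $y\in\Omega$ and all integers $\nu$ with $|\nu|\le8$,
\[
\E_y(\rho^f_t)^\nu\le\big(\E_y(\rho^f_{t'})^{2\nu}\big)^{1/2}\exp\Big(C\int_t^{t'}w_\tau\err_f(y,\tau)\dd\tau\Big).
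\]
\end{lemma}
\begin{proof}
Let $X_0$ have density proportional to $f$, and put $e=v-v_f$. This field is bounded for times in $[t,t']$. By Girsanov's theorem, the law of the learned backward path on this interval has density proportional to $\rho^f_{t'}\cZ$ with respect to the law of the reversed $X$, where $\cZ=\exp(\int e\cdot\mathrm d\bar B-\frac12\int|e|^2)$. Taking marginals at time $t$ gives $\rho^f_t=\E[\rho^f_{t'}\cZ\,|\,X_t]$.

Conditioning on $X_0=y$ changes the law of $(X_\tau)_{\tau\in[t,t']}$ by a positive density that depends on $X_t$ only. So $\cZ$ is the same path functional under both laws, and
\begin{equation}\label{eq:ratio}
\rho^f_t=\E_y[\rho^f_{t'}\cZ\,|\,X_t].
\end{equation}
The function $z\mapsto z^\nu$ is convex on $(0,\infty)$. Jensen's inequality and Cauchy--Schwarz give $\E_y(\rho_t^f)^\nu\le(\E_y(\rho_{t'}^f)^{2\nu})^{1/2}(\E_y\cZ^{2\nu})^{1/2}$.

By \eqref{eq:bridge} and \eqref{eq:adm}, $\log\cZ=N+I$, where $N=\int e\cdot\mathrm dB^y$ and
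\[
|I|+\langle N\rangle\lesssim S:=\int_t^{t'}w_\tau\,|e(y+\sqrt\tau\xi_\tau,\tau)|\,(1+|\xi_\tau|)\dd\tau .
\]
The variable $\exp(4\nu N-8\nu^2\langle N\rangle)$ has mean one. So Cauchy--Schwarz gives $\E_y\cZ^{2\nu}\le(\E_ye^{CS})^{1/2}$. Apply Lemma~\ref{lem:exp} with $V=C\tau w_\tau|e|(1+|\xi|)$ on $[t,t']$. Its hypothesis holds because $|e|\lesssim w_\tau$ and $\tau w_\tau^2\le1$. Since $(1+|\xi|)^2e^{-2|\xi|}\lesssim e^{-|\xi|}$, the claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stab}}
Write $\rho_t=\rho_t^{p_0}$. At the initial time,
\[
\frac{p_{\Tu}(x)}{\hat p_{\Tu}(x)}=\Big(1+\frac1{\Tu}\Big)^{d/2}\int p_0(z)\exp\Big(-\frac{|x|^2}{2\Tu(\Tu+1)}+\frac{x\cdot z}{\Tu}-\frac{|z|^2}{2\Tu}\Big)\dd z .
\]
At $x=y+\sqrt{\Tu}\xi$, the logarithm of this ratio is $O((1+|\xi|^2)\Tu^{-1/2})$. Since $\Tu$ is large,
\begin{equation}\label{eq:init}
\E_y\rho_{\Tu}^\nu\le\exp(C\Tu^{-1/2})\qquad(|\nu|\le16).
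\end{equation}

(i) Let $\hat p^{[t]}(y)=p_0(y)\E_y\rho_t$. This is the density obtained by running the learned process down to time $t$ and then drawing from the true posterior. Use Lemma~\ref{lem:mom} with $\nu=\pm1$, the bound \eqref{eq:init}, and $\E_y\rho_t\ge1/\E_y\rho_t^{-1}$. They give
\begin{equation}\label{eq:logt}
\Big|\log\frac{\hat p^{[t]}(y)}{p_0(y)}\Big|\lesssim\int_t^{\Tu}w_\tau\err_{p_0}(y,\tau)\dd\tau+\Tu^{-1/2}.
\end{equation}
By definition $\hat p(y)=\E_y\rho^1_{\Tl}$. For $t\le\Tl$, identity \eqref{eq:ratio} holds with $f=1$, $t'=\Tl$ and $\cZ=1$. Hence
\[
\hat p^{[t]}(y)=\E_y\Big[\rho^1_{\Tl}\,\frac{p_0(y)}{\pi_tp_0(X_t)}\Big].
\]
The fraction is bounded. At every interior Lebesgue point of $p_0$, it tends to $1$ in probability as $t\to0$. So $\hat p^{[t]}\to\hat p$ almost everywhere, and (i) follows from \eqref{eq:logt}. By Scheff\'e's lemma the convergence also holds in $L^1$.

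(ii) Apply Lemma~\ref{lem:mom} with $f=p_0$ above $t_*$. By \eqref{eq:apriori} and \eqref{eq:init}, $\E_y\rho_t^\nu\le C_M$ for $t\ge t_*$ and $|\nu|\le8$. Then apply it with $f=1$ below $t_*$, noting that $\rho_t^1\asymp\rho_t$. We obtain
\begin{equation}\label{eq:four}
\E_y\rho_t^\nu\le C_M\qquad(y\in\Omega,\ 0<t\le\Tu,\ |\nu|\le4).
\end{equation}
The cases $\nu=\pm1$ and $t=\Tl$ give the upper and lower bounds on $\hat p$.

Let $\psi\in C^1(\Omega)$ and $\Psi_t=K_t(\psi p_0)/p_t$. This function solves $\partial_t\Psi=\frac12\Delta\Psi+v^*\cdot\nabla\Psi$. Its gradient $\nabla\Psi_t(x)=\Cov(\psi(X_0),X_0\,|\,X_t=x)/t$ is bounded for $t$ away from zero. It\^o's formula along the learned process gives
\begin{equation}\label{eq:duhamel}
\int\psi\,\big(\hat p^{[t]}-\hat p^{[\Tu]}\big)=\int_t^{\Tu}\!\!\int\hat p_\tau\,(v-v^*)\cdot\nabla\Psi_\tau\dd x\dd\tau .
\end{equation}

To bound $\nabla\Psi_t(x)$ we use the following inequality of \citet{bobkov}. If $\mu$ is log-concave, $z_0$ is any point, and $G$ is Lipschitz with $\mu$-median zero, then $\int|G|\dd\mu\lesssim(\int|z-z_0|^2\dd\mu)^{1/2}\int|\nabla G|\dd\mu$. Take $\mu=\pi_t(\cdot|x)$ and $z_0=\Pi x$. By Lemma~\ref{lem:post}, the constant is $O(\sigma_t)$. Let $c$ be a $\mu$-median of $\psi$, and let $\omega(y)=1+|y-\Pi x|/\sigma_t$. Both $(\psi-c)\omega$ and $\psi-c$ have median zero, so
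\[
\int|\psi-c|\,\omega\dd\mu\lesssim\sigma_t\int|\nabla\psi|\,\omega\dd\mu+\int|\psi-c|\dd\mu\lesssim\sigma_t\int|\nabla\psi|\,\omega\dd\mu .
\]
The true posterior is at most a constant times $\mu$, and its mean is within $O(\sigma_t)$ of $\Pi x$. Also $\omega\lesssim1+|\xi|$. Therefore
\[
|\nabla\Psi_t(x)|\lesssim\frac{\sigma_t}t\int|\psi-c|\,\omega\dd\mu\lesssim\sigma_tw_t\int_\Omega|\nabla\psi(y)|\,(1+|\xi|)\,\pi_t(y|x)\dd y .
\]
Since $p_t\asymp u_t$, H\"older's inequality with exponents $(4,2,4)$ and \eqref{eq:four} give
\begin{align*}
\int\hat p_t|v-v^*|\,|\nabla\Psi_t|\dd x
&\lesssim\sigma_tw_t\int_\Omega|\nabla\psi(y)|\;\E_y\big[\rho_t\,|v-v^*|(X_t,t)\,(1+|\xi_t|)\big]\dd y\\
&\le C_M\,\sigma_tw_t\int_\Omega|\nabla\psi(y)|\err_{p_0}(y,t)\dd y .
\end{align*}
By \eqref{eq:logt}, $|\hat p^{[\Tu]}-p_0|\lesssim\Tu^{-1/2}$. The $L^1$ Poincar\'e inequality on $\Omega$ then gives $|\int\psi(\hat p^{[\Tu]}-p_0)|\lesssim\Tu^{-1/2}\|\nabla\psi\|_1$. Letting $t\to0$ in \eqref{eq:duhamel}, we conclude that
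\[
\Big|\int\psi\,(\hat p-p_0)\Big|\le\int_\Omega|\nabla\psi|\,G,\qquad G=C_M(\cE_1+\Tu^{-1/2}).
\]
The function $G$ is bounded, because $\int_0^\infty\sigma_tw_t^2\dd t<\infty$.

By the Hahn--Banach theorem in $L^1(G\dd y;\R^d)$, there is a field $F$ with $|F|\le G$ and $\int\psi(\hat p-p_0)=\int\nabla\psi\cdot F$ for all $\psi$. So the segment $\mu_\tau=(1-\tau)p_0+\tau\hat p$ solves the continuity equation with flux $F$. For finite $r$, the Benamou--Brenier formula (\citealp{bb}; \citealp[Theorem~8]{nwb}) gives
\[
W_r(\hat p,p_0)^r\le\int_0^1\!\!\int_\Omega|F|^r\mu_\tau^{1-r}\dd y\dd\tau\le C_M^{r-1}\|G\|_r^r .
\]
Taking $r$-th roots proves the claim, and letting $r\to\infty$ covers $W_\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
Let $\bar a_j(y)=\sum_Qe^{-\dist(y,Q)/h_j}a(Q)$, where $Q$ runs over level $j$. Then $\|\bar a_j\|_r\lesssim\|a_j\|_r$. For the field $\hat v$, Cauchy--Schwarz and \eqref{eq:cell} give
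\[
\int_{t_j}^{t_{j-1}}w_t\err_{p_0}(y,t)\dd t\lesssim\Big(\sum_Qe^{-2\dist(y,Q)/h_j}\,h_j^{-d}R_{A(Q)}(\hat v)\Big)^{1/2}\le\bar a_j(y).
\]
Here the weight $e^{-|\xi|}$ in $\err_{p_0}$ absorbs the factor $(1+|\xi|)^d$. By Proposition~\ref{prop:relu}(ii), replacing $\hat v$ by $\tilde v_{\hat\theta}$ changes any integral of $w_t\err_f$ by at most $1/n$. So for the field that generates $\hat p$,
\begin{equation}\label{eq:sum}
\|\cE_\gamma\|_r\lesssim\frac1n+\sum_{j\ge0}h_j^\gamma\|a_j\|_r .
\end{equation}

We work on the event of Theorem~\ref{thm:gen}, which does not depend on $\gamma$ or $r$. Condition \eqref{eq:apriori} holds with $t_*=t_J$ and $M\lesssim1$. Indeed, its second integral is $O(\sum_{j\le J}\eta_j)=O(1)$. Its first is $O(1)$ because $|\hat v-v_1|\lesssim1/h_J$ for $t\le t_J$, by \eqref{eq:head}. Thus $\hat p$ is bounded above and below, and $|\hat p-p_0|\asymp|\log(\hat p/p_0)|$. Theorem~\ref{thm:stab}, \eqref{eq:sum} and \eqref{eq:oracle} now yield
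\begin{equation}\label{eq:final}
\loss_{\gamma,r}(\hat p,p_0)\lesssim\sqrt\eps+\sum_{j\ge0}h_j^\gamma\|m_j\|_r .
\end{equation}

It remains to evaluate the sum. Let $h_*=\eps^{1/(2s+d)}$. For $h_j\ge h_*$ we use $m_j\le\eta_j$. These levels contribute $O(\eps^{\kappa_1})$ if $d>2\gamma$, $O(\sqrt\eps\log n)$ if $d=2\gamma$, and $O(\sqrt\eps)$ if $d<2\gamma$.

Consider the levels with $h_j<h_*$. If $r\le p$, Lemma~\ref{lem:besov} gives $\|m_j\|_r\lesssim h_j^s$, and these levels contribute $O(\eps^{\kappa_1})$.

Let $r>p$, and put $s'=(s-d/p)_+$. Since $b_j$ is constant on cubes of volume $h_j^d$, we have $\|b_j\|_\infty\lesssim h_j^{s-d/p}$. Hence $\|m_j\|_\infty\lesssim\min\{\eta_j,h_j^{s'}\}$, and
\[
h_j^\gamma\|m_j\|_r\le h_j^\gamma\|b_j\|_p^{p/r}\|m_j\|_\infty^{1-p/r}\lesssim h_j^{\gamma+sp/r}\min\{\eta_j,h_j^{s'}\}^{1-p/r}.
\]
The two terms of the minimum cross at $h_\dagger=\eps^{1/(2s'+d)}\le h_*$. On $[h_\dagger,h_*]$ the bound is proportional to $h_j^{p\chi/2}$. Its values at $h_*$ and $h_\dagger$ are $\eps^{\kappa_1}$ and $\eps^{\kappa_2}$. So these levels contribute $O(\eps^{\kappa_1\wedge\kappa_2})$, with an extra factor $\log n$ if $\chi=0$. Note that $\chi=0$ and $p<r=\infty$ force $d=2\gamma$, so this factor is always covered by $\iota$. Below $h_\dagger$ the bound is $h_j^{(2s'+d)\kappa_2}$, which sums to $O(\eps^{\kappa_2})$ if $\kappa_2>0$. If $\kappa_2=0$, the claim follows from the boundedness of $\hat p$. \qed

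\subsection{Proof of Theorem~\ref{thm:nolog}}
The marks are fixed, so the ideal loss splits into independent problems on the sets $A(Q)$ of level at most $j_*$ and $H(Q)$ of level $j_*$. Each is solved up to $3/n$. We keep the notation $\hat v$ and $a_j$.

By \eqref{eq:devA}, $R_{A(Q)}(\hat v)\lesssim1/n+\Xi_Q^2$ on the marked cells. Since $nh_j^d\ge1$, \eqref{eq:pinelis} gives $\E\,\Xi_Q^r\lesssim n^{-r/2}$. Hence
\begin{equation}\label{eq:coarse}
\E\|a_j\|_r\lesssim(nh_j^d)^{-1/2}\qquad(j\le j_*).
\end{equation}

Let $Q$ have level $j_*$, side $h$ and fitted polynomial $\hat P$. The derivative of the loss of $v_P$ on $H(Q)$ at an observation $y$, in the direction of a polynomial $G$, is
\[
D_{P,G}(y)=2\int_{H(Q)}\nabla\Big(\frac{\pi_tG}{\pi_tP}\Big)\cdot\Big(v_P-\frac{y-x}t\Big)\varphi_t(x-y)\dd x\dd t .
\]
Let $P\in\cP(Q)$, $\deg G\le\ell$ and $\|G\|_Q\le1$. On $H(Q)$ we have $|\xi|\ge\dist(y,Q)/h$. By \eqref{eq:adm}--\eqref{eq:head}, both $|D_{P,G}(y)|$ and its Lipschitz constant in $(P,G)$ are at most $F(y)=Ce^{-\dist(y,Q)/h}$. The parameter set is bounded and has fixed dimension, so this class has a bounded uniform entropy integral relative to the envelope $F$. Let $\Theta_Q$ be the largest deviation between the sample mean and the expectation over the class. The maximal inequality in \citet[Theorem~2.14.1]{vw} gives
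\[
\E\,\Theta_Q^r\lesssim n^{-r/2}\,\E\Big(\frac1n\sum_iF(x_{0,i})^2\Big)^{r/2}\lesssim(|Q|/n)^{r/2}.
\]
The last step is Bernstein's inequality, with $F\lesssim1$, $\E F^2\lesssim|Q|$ and $n|Q|\ge1$.

Suppose $b(Q)\le c_0$. Let $\alpha$ attain $\Delta=\Delta_Q(\hat P)$. Every point on the segment from $P_Q$ to $\alpha\hat P$ has the form $\alpha'P$ with $P\in\cP(Q)$ and $\alpha'\asymp1$, and $D_{\alpha'P,G}=D_{P,G}/\alpha'$. Integrating along the segment and using near-optimality, we get
\[
R_{H(Q)}(v_{\hat P})\le R_{H(Q)}(v_{P_Q})+C\Theta_Q\Delta+3/n .
\]
By Theorem~\ref{thm:approx}, $|Q|\Delta^2\lesssim|Q|b(Q)^2+\Theta_Q\Delta+1/n$. Hence
\[
\Delta\lesssim b(Q)+\Theta_Q/|Q|+(n|Q|)^{-1/2}.
\]
This is trivial if $b(Q)>c_0$. Now $r\le p$ and $(nh^d)^{-1/2}\asymp h^s$. So Theorem~\ref{thm:approx}(i) and Lemma~\ref{lem:besov} give, for $j>j_*$,
\[
\E\|a_j\|_r\lesssim\sum_{i=j_*}^j2^{i-j}h_i^s+\frac{2^{J'-j}}n\one[j>J'] .
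\]
With \eqref{eq:coarse} and \eqref{eq:sum}, this shows $\E\|\cE_\gamma\|_r\lesssim n^{-(\kappa_1\wedge1/2)}=n^{-\kappa}$ when $d\neq2\gamma$.

On the event of Lemma~\ref{lem:dev} we have $\|a_j\|_\infty\lesssim\eta_j$ for $j\le j_*$. So \eqref{eq:apriori} holds with $t_*=t_{j_*}$ and $M\lesssim1$, exactly as before, and Theorem~\ref{thm:stab} gives $\loss_{\gamma,r}(\hat p,p_0)\lesssim\|\cE_\gamma\|_r+n^{-1/2}$. The complementary event contributes at most $n^{-2}$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}
We use the standard constructions \citep{djkp,nwb}. Let $\psi\neq0$ be smooth, with integral zero, $|\psi|\le1$ and support in the interior of $\Omega$. Let $\psi_Q$ be its rescaled copy on $Q$, with the same height.

Split the $2^{jd}$ cubes of side $h=h_j$ into $k$ groups of size $N\ge16$. A word $\omega$ picks one cube from each group, and defines the density $f_\omega=2^{-d}+\alpha\sum_{Q\in\omega}\psi_Q$. At most $2^kN^{k/2}$ words lie within Hamming distance $k/2$ of a given word. So there are at least $N^{k/4}$ words at mutual distance at least $k/2$.

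With $l=\lfloor s\rfloor+1$, the $l$-th modulus of smoothness of $f_\omega$ at $\tau$ is at most a constant times $\alpha(kh^d)^{1/p}\min\{1,(\tau/h)^l\}$. So its Besov seminorm is $O(\alpha h^{-s}(kh^d)^{1/p})$. The KL divergence of $f_\omega^{\otimes n}$ from the uniform law is $O(n\alpha^2kh^d)$.

For two of the chosen words, $G=f_\omega-f_{\omega'}$ satisfies $\|G\|_r\asymp\alpha(kh^d)^{1/r}$. Densities $f,g\le C_f$ on $\Omega$ obey
\[
\int G\,(f-g)\le C_f^{1/r'}\|\nabla G\|_{r'}W_r(f,g),\qquad 1/r+1/r'=1,
\]
for every $G\in C^1(\Omega)$ (\citealp{maury}; \citealp[Lemma~6]{nwb}); the case $r=\infty$ follows by a limit. Hence
\[
\loss_{\gamma,r}(f_\omega,f_{\omega'})\gtrsim\alpha h^\gamma(kh^d)^{1/r}.
\]
By Fano's inequality this is a lower bound for the estimation error, provided that $k\log N\to\infty$ and that $\alpha$, $\alpha h^{-s}(kh^d)^{1/p}$ and $n\alpha^2h^d/\log N$ are below a small constant. With $c$ small, the following choices meet these conditions.
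\begin{itemize}
\item $h\asymp n^{-1/(2s+d)}$, $N=16$ and $\alpha=ch^s$. This gives $n^{-\kappa_1}$.
\item If $sp>d$: $h\asymp\eps^{1/(2s-2d/p+d)}$, $k=1$ and $\alpha=ch^{s-d/p}$. Then $\log N\asymp\log n$, and we get $\eps^{\kappa_2}$.
\item If $sp\le d$: $h\asymp\eps^{1/d}$, $k=2^{\lfloor j(d-sp)\rfloor}$ and $\alpha=c$. Then $N\asymp h^{-sp}$, and we get $\eps^{\kappa_2}$.
\end{itemize}
Finally, Le Cam's two-point bound for the densities $2^{-d}\pm cn^{-1/2}\psi$ gives $n^{-1/2}$. \qed

\end{document}
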